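# Refugee Housing with Few Inhabitants: A Classification of the Tractable Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Anonymous Refugee Housing*, introduced by Knop and Schierreich, refugees must be placed on the empty vertices of a graph so that every inhabitant approves the number of refugees next door. The problem is W[1]-hard parameterized by the number of inhabitants. We determine which communities cause this hardness.

The *layout* of an instance is the 0/1 matrix with a row for each inhabitant and a column for each distinct neighborhood of an empty house. Its *basis-width* is the largest rank-width of a bipartite graph formed by the rows and a set of columns that is linearly independent over the rationals. Approval sets and the numbers of houses of each type are unrestricted. We prove that, for every recursively enumerable class of layouts, the problem parameterized by the number of inhabitants is fixed-parameter tractable if the class has bounded basis-width, and W[1]-hard otherwise. The tractable side includes classes of unbounded clique-width on which the problem is NP-hard.

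## 1 Introduction

Once refugees have been assigned to a town, someone must decide which houses they will live in. Knop and Schierreich [16] modeled this decision on a graph whose vertices are houses. Some houses belong to inhabitants, and each inhabitant approves certain numbers of refugees in the neighboring houses. The *Anonymous Refugee Housing* problem (ARH) asks whether a given number of refugees can be housed with everybody's approval.

A natural special case has many empty houses and few parties to consult. Knop and Schierreich showed that ARH is polynomial-time solvable for each fixed number of inhabitants, but W[1]-hard when that number is the parameter. They recovered fixed-parameter tractability by restricting the preferences to boundedly many intervals.

A planner, however, knows the plan of the town before collecting any preferences. This raises the question of which plans admit an efficient algorithm whatever the inhabitants approve. A hardness proof for one constructed topology says little about this, and neither does an algorithm for one graph parameter. We answer the question for all recursively enumerable classes of layouts.

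### 1.1 Our Contribution

Two empty houses have the same *type* if they neighbor the same inhabitants. The *layout* of an instance records which inhabitants neighbor which types. For a class $\mathcal L$ of layouts, $\mathrm{ARH}(\mathcal L)$ is ARH restricted to instances whose layout is in $\mathcal L$. The approval sets, the number of refugees, and the number of houses of each type are arbitrary.

The *basis-width* of a layout is the largest rank-width that remains when we keep all inhabitants and only a set of types that is linearly independent over $\mathbb Q$.

**Theorem 1.** *Let $\mathcal L$ be a recursively enumerable class of layouts. Parameterized by the number of inhabitants, $\mathrm{ARH}(\mathcal L)$ is fixed-parameter tractable if $\mathcal L$ has bounded basis-width, and W[1]-hard otherwise.*

No closure property of $\mathcal L$ is assumed. Table 1 lists some consequences (see Corollary 13).

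| Layouts | Clique-width | Basis-width | Complexity |
|---|---|---|---|
| any class of bounded clique-width | bounded | bounded | FPT |
| each house neighbors at most 2 inhabitants | unbounded | bounded | FPT |
| each house neighbors at most 3 inhabitants | unbounded | unbounded | W[1]-hard |
| each inhabitant neighbors a stretch of one street | unbounded | unbounded | W[1]-hard |

*Table 1: ARH parameterized by the number of inhabitants.*

The algorithm, in Section 3, rests on a solution in which all types outside a linearly independent set are almost empty or almost full.

The difficulty on the hardness side is that houses have no preferences. A reduction can impose any condition on a row of the layout, but only a capacity on a column. We therefore introduce *row-width*, which measures the dependencies among the rows alone, modulo 3. Section 4 shows that unbounded row-width implies W[1]-hardness. Section 5 contains the main structural result: bounded row-width implies bounded basis-width. The corresponding statement modulo 2 is false.

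### 1.2 Related Work

The W[1]-hardness proof in [16] adapts a reduction of Knop, Koutecký, Masařík, and Toufar [15] for local cardinality constraints. Schierreich [24] studied ARH with upper bounds as preferences. Chen, Schlotter, and Simola [4] studied the parameterized complexity of assigning refugees to places.

Theorem 1 is modeled on the structural classifications of constraint satisfaction. For bounded arity, the boundary is given by tree-width [12, 13]. For unbounded arity and explicitly listed tuples, Marx [18] identified submodular width, with a lower bound conditional on the Exponential-Time Hypothesis. ARH has Boolean variables and succinctly given cardinality constraints, so these theorems do not apply. Chen and Grohe [3] classified two other succinct representations, and Cohen et al. [5] gave sufficient conditions for the tractability of global constraints.

When every house neighbors two inhabitants, ARH is the NP-hard *General Factor* problem [6] with a prescribed number of edges. Gutin et al. [14] solved a related parameterized factor problem by reducing it to acyclic instances. Our algorithm extends that idea from forests to linearly independent sets. It ends with a standard dynamic program in the style of [2, 8].

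The lower bound uses the grid theorems of Geelen, Gerards, and Whittle [11] and of Korhonen [17]. Courcelle and Oum [7] earlier applied the former to rank-width. The two overlapping minors in Section 4 resemble the grid-like minors of Reed and Wood [23], and the choice of coefficients there resembles zero-forcing in relay networks [22].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\mathbb F=\mathrm{GF}(3)$. For a matrix $M$, the submatrix with rows $T$ and columns $S$ is $M[T,S]$, and $M[S]$ keeps all rows. A row *meets* a column if their common entry is non-zero. This relation defines the bipartite *support graph* of $M$.

### 2.1 Graph Theory

Planar graphs may have parallel edges but no loops. Every planar graph is a minor of a grid, and every simple planar graph is an induced minor of a grid. We use the following standard isoperimetric property.

**(Iso)** There is $\gamma>0$ such that the following holds for the $k\times k$ wall and for the $k\times k$ grid with every edge subdivided twice. Split the vertices (or the edges) into two parts, each containing at least a quarter of them. Then there are $\gamma k$ pairs of adjacent vertices (or edges) from different parts, with the pairs at mutual distance at least four.

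**Theorem 2** (Korhonen [17]). *For all $k$ and $\Delta$, every graph of maximum degree at most $\Delta$ and sufficiently large tree-width has the $k\times k$ grid as an induced minor.*

**Lemma 3.** *For every planar graph $H$ and every $q$, every $q$-coloring of the edges of a sufficiently large grid admits a minor model of $H$ in which all edges representing $E(H)$ have the same color.*

*Proof.* By iteration, it suffices to treat two colors, and we may assume that $H$ is a grid. Replace each edge of $H$ by a copy of $H$ attached at two corners. The result is planar, so it is a minor of a grid. If some copy is entirely blue, we are done. Otherwise every copy has a red edge. By 2-connectivity, that edge lies on a path between the two attachment corners, and these paths give a red model. ∎

### 2.2 Refugee Housing

An instance of ARH consists of a graph, a set $I$ of inhabitants placed on distinct vertices, a non-empty set $A_h$ of approved numbers for each $h\in I$, and a set $R$ of refugees. We must choose $|R|$ empty vertices so that, for every $h\in I$, the number of chosen neighbors of $h$ lies in $A_h$.

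Let $J$ be the set of types that occur, and let $u_j\ge1$ be the number of houses of type $j$. The *layout* is the matrix $M\in\{0,1\}^{I\times J}$ with $M_{hj}=1$ when $h$ neighbors the houses of type $j$. Its columns are distinct. The instance is a yes-instance if and only if some $x\in\mathbb Z^J$ satisfies

$$0\le x\le u,\qquad \sum_{j\in J}x_j=|R|,\qquad (Mx)_h\in A_h\ \text{ for all } h\in I. \tag{1}$$

We write $\widehat M$ for $M$ with an additional all-ones row $o$.

### 2.3 Parameterized Complexity

We follow [9]. Our only hardness source is *Clique*, which is W[1]-hard parameterized by the clique size. We treat $\mathrm{ARH}(\mathcal L)$ as a promise problem, so algorithms need not test membership in $\mathcal L$.

### 2.4 Structural Parameters

A *code* on a finite set $E$ is a subspace $C\subseteq\mathbb F^E$. Each element of $E$ is a linear functional on $C$. Let $\operatorname{rk}(Y)$ be the rank of the functionals in $Y\subseteq E$, and put
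$$\lambda(Y)=\operatorname{rk}(Y)+\operatorname{rk}(E\setminus Y)-\operatorname{rk}(E).$$
A *decomposition* is a rooted binary tree with leaf set $E$. Each node *displays* the set of leaves below it. The *branch-width* $\operatorname{bw}(C)$ is the minimum, over all decompositions, of the largest value of $\lambda$ on a displayed set.

To *zero* an element is to pass to the words that vanish on it. A *minor* is obtained by zeroing some elements and projecting onto a set $E'$ of the others. We use the following standard facts about represented matroids [21].

- The codes $C$ and $C^\perp$ have the same function $\lambda$. The minors of $C^\perp$ are the duals of the minors of $C$.
- The value of $\lambda$ on $Y\cap E'$ in a minor is at most its value on $Y$ in $C$. Zeroing one element lowers branch-width by at most one.
- The projection defining a minor may be assumed injective. If a non-zero word vanishes on $E'$, zeroing an element of its support does not change the minor.
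- Adding to each functional a vector from a fixed $d$-dimensional space changes ranks by at most $d$, and hence branch-width by at most $3d$.
- Repeating elements does not raise branch-width above $\max\{1,\operatorname{bw}(C)\}$.

For an arbitrarily oriented graph $H$, let $\partial$ be its signed vertex–edge incidence matrix. The *tension code* of $H$ consists of the vectors $(\pi_a-\pi_b)_{ab\in E(H)}$ for *potentials* $\pi\in\mathbb F^{V(H)}$. Its dual is the *circulation code* $\ker\partial$. Their branch-width is unbounded on grids.

We identify codes that differ only in the signs of coordinates. A ternary code is then determined by its matroid [21], so the matroid grid theorem takes the following form.

**Theorem 4** (Geelen, Gerards, and Whittle [11]). *For every planar graph $H$, every code over $\mathbb F$ of sufficiently large branch-width has the tension code of $H$ as a minor.*

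An integer matrix $M$, read modulo 3, defines the code $C(M)=\{(x,Mx)\}$ on its columns $J$ and rows $I$. We write $\operatorname{bw}(M)$ for its branch-width. Here
$$\lambda_M(Y)=\operatorname{rank}M[I\cap Y,\,J\setminus Y]+\operatorname{rank}M[I\setminus Y,\,J\cap Y].$$

For a 0/1 matrix, the same formula over $\mathrm{GF}(2)$ defines the *rank-width* of the support graph. A 0/1 matrix of rank $\rho$ over any field has at most $2^\rho$ distinct rows and at most $2^\rho$ distinct columns. Thus $\operatorname{bw}$ and rank-width are bounded on the same classes of 0/1 matrices, and so is clique-width [20].

**Definition.** Let $M$ be a 0/1 matrix.

- Its *basis-width* is the maximum rank-width of $M[S]$ over all column sets $S$ that are linearly independent over $\mathbb Q$.
- Its *row-width* is the maximum branch-width of a minor of $C(M)$ whose elements are all rows. Equivalently, it is the maximum, over column sets $S$, of the branch-width of the column space of $M[S]$ modulo 3.

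**Example.** Suppose that every column has at most two ones. If $S$ is independent, each component of the support graph of $M[S]$ has at most as many columns as rows. It therefore has at most one cycle. These layouts have bounded basis-width, although their support graphs include all once-subdivided grids.

**Observation 5.** *Let $M$ have entries in $\{0,\pm1\}$. Suppose its support graph has $q$ connected subgraphs that are pairwise disjoint and non-adjacent, each intersecting both $Y$ and its complement. Then $\lambda_M(Y)\ge q$.*

*Proof.* Take one edge across the cut from each subgraph. These edges form an induced matching. ∎

The next lemma uses the usual closure under lowest common ancestors [10].

**Lemma 6.** *Let a code of branch-width at most $w$ have $N$ marked elements, and let $t\in[N]$. Its elements can be partitioned into at most $5N/t$ parts, each with at most $t$ marked elements and with $\lambda\le2w$.*

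*Proof.* In an optimal decomposition, repeatedly select a lowest node with more than $t$ remaining marked leaves below it, and discard its subtree. At most $N/t$ nodes are selected. Their closure under lowest common ancestors has at most $2N/t$ nodes. Deleting the closure from the original tree leaves at most $4N/t+1$ components. The leaf set of each component is a displayed set or a difference of two displayed sets, so $\lambda\le 2w$ on it. ∎

## 3 Bounded Basis-Width

We begin with the algorithm.

**Theorem 7.** *On $n$-vertex instances whose layout has basis-width at most $w$, ARH can be solved in time $f(|I|)\cdot n^{O(2^w)}$ for a computable function $f$.*

*Proof.* Put $D=(|I|+1)!$. If (1) has a solution, choose one that maximizes $\sum_jx_j^2$, and let
$$S=\{j: D\le x_j\le u_j-D\}.$$
The columns of $\widehat M[S]$ are independent over $\mathbb Q$. Otherwise, Cramer's rule gives a non-zero integer vector $g$ supported on $S$ with $\widehat Mg=0$ and $\|g\|_\infty\le D$. Both $x+g$ and $x-g$ would be solutions, and one of them would have larger norm.

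We try every $S$ that is independent in $\widehat M$, together with every assignment of values less than $D$ away from $0$ or $u_j$ to the other columns. Since $|J|\le2^{|I|}$, the number of trials is bounded in terms of $|I|$. In each trial we subtract the fixed contributions from $|R|$ and from the approved numbers.

Deleting at most one column makes $M[S]$ independent, so $M[S]$ has rank-width at most $w+1$. We find a decomposition of this width by exhaustive search.

Consider a displayed set $Y$ with rows $I_Y$ and columns $S_Y$. A *record* for $Y$ is a triple $(\nu,a,b)$, where $b\in\{0,\dots,n\}^{I_Y}$ takes equal values on rows that agree on $S\setminus S_Y$. The record is *valid* if some integer vector $x$ on $S_Y$, within the capacities, satisfies:

- $\sum_jx_j=\nu$;
- $M[I\setminus I_Y,S_Y]\,x=a$;
- every $h\in I_Y$ approves its entry of $M[I_Y,S_Y]\,x+b$.

Each of the two blocks across the cut has at most $2^{w+1}$ distinct rows and at most $2^{w+1}$ distinct columns. So there are $n^{O(2^w)}$ records to consider.

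Leaves are handled directly. For a node with children $Y_1,Y_2$, a record $(\nu,a,b)$ is valid exactly when the children have valid records $(\nu_i,a_i,b_i)$ with $\nu=\nu_1+\nu_2$ and
$$a=a_1+a_2\text{ on }I\setminus I_Y,\qquad b_1=b+a_2\text{ on }I_{Y_1},\qquad b_2=b+a_1\text{ on }I_{Y_2}.$$
We accept if the root has a valid record with $b=0$ and the required total. ∎

## 4 Unbounded Row-Width

Large row-width provides a grid modulo 3, but inhabitants count in the integers, where this grid can be badly distorted. We use the grid only to certify that certain rational matrices are linearly independent. That suffices to express any linear system we need.

**Theorem 8.** *If $\mathcal L$ is a recursively enumerable class of layouts of unbounded row-width, then $\mathrm{ARH}(\mathcal L)$ is W[1]-hard parameterized by $|I|$.*

*Proof.* We reduce from Clique. Let the input graph have vertex set $[n]$ and at least one edge, and let $k\ge3$. Put $m=k^2$, and let $D\subseteq[n]^2$ be the set of ordered adjacent pairs.

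Assign a separate index $i\in[m]$ to each pair of positions in the clique, and let $(s_i,t_i)$ be the vertices in these positions. Consistency of these choices is expressed by $k(k-2)$ equations. Hence there are $m\times m$ integer matrices $P,P'$, depending only on $k$, such that a $k$-clique exists if and only if the following system is solvable:
$$(s_i,t_i)\in D\ \text{ for all }i\in[m],\qquad Ps+P't=0. \tag{2}$$

**Choosing the layout.** We seek $M\in\mathcal L$, a column set $S$, distinct rows $c_{ij}$ for $i,j\in[m]$, and two sets $Z_1,Z_2$ of other rows of $\widehat M$, both containing $o$. With all rows restricted to $S$ and read modulo 3, we require:

- **(C1)** $Z_1\cup\{c_{i1}:i\in[m]\}$ is a basis of $\mathbb F^S$, and $c_{ij}\in\pm c_{i1}+\operatorname{span}Z_1$ for all $i,j$.
- **(C2)** $Z_2\cup\{c_{ij}:i\ge2\}$ is a basis of $\mathbb F^S$, and $c_{1j}\in\sum_{i\ge2}\pm c_{ij}+\operatorname{span}Z_2$ for all $j$.

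To see that these exist, take $M$ and $S$ such that the column space of $M[S]$ has very large branch-width. This remains true after adding the element $o$ and zeroing it. By Theorem 4, the resulting code has the tension code of the $2m\times2m$ grid as a minor. Shrink $S$ to a column basis of $\widehat M[S]$ modulo 3, which does not change the code.

Let $c_{ij}$ be the vertical grid edge from $(2i-1,2j-1)$ to $(2i,2j-1)$. We form two further minors on these edges.

1. Contract all horizontal edges and delete the other vertical edges. The sets $\{c_{i1},\dots,c_{im}\}$ become independent parallel classes.
2. For each $j$, keep only the boundary cycle of the strip formed by grid columns $2j-1$ and $2j$, and contract its other edges. The sets $\{c_{1j},\dots,c_{mj}\}$ become vertex-disjoint cycles.

In each case, take a basis of the zeroed rows that contains $o$. Then add further rows until the set in (C1) or (C2) is a basis of $\mathbb F^S$. This gives $Z_1$ and $Z_2$.

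The conditions are decidable. By enumerating $\mathcal L$, we find such objects in time depending only on $k$.

**Lifting to the rationals.** From now on, rows are integer vectors on $S$. The two bases have determinants not divisible by 3. Every row is therefore a rational combination of either basis with denominators prime to 3, and the coefficients reduce to those modulo 3. We obtain vectors $q_{ij},p_{ij}\in\mathbb Q^m$ with $q_{ij}\equiv\pm e_i$ and $p_{ij}\equiv\pm e_j$ modulo 3, such that:

- if $x\in\mathbb Q^S$ is annihilated by $Z_1$, then $c_{ij}x=q_{ij}^{\mathsf T}(c_{11}x,\dots,c_{m1}x)^{\mathsf T}$;
- the vectors $(c_{ij}x)_{i,j}$ with $x$ annihilated by $Z_2$ are exactly the solutions $z$ of $\sum_{i,j}z_{ij}p_{ij}=0$.

The $m^2$ matrices $p_{ij}q_{ij}^{\mathsf T}$ reduce to $\pm e_je_i^{\mathsf T}$. They are independent modulo 3, and so they form a basis of $\mathbb Q^{m\times m}$. Choose rationals $\alpha_{ij},\alpha'_{ij}$ with
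$$\sum_{i,j}\alpha_{ij}\,p_{ij}q_{ij}^{\mathsf T}=P,\qquad \sum_{i,j}\alpha'_{ij}\,p_{ij}q_{ij}^{\mathsf T}=P'. \tag{3}$$

Let $T=Z_1\cup Z_2\cup\{c_{ij}:i,j\in[m]\}$, and let $d$ be a positive integer fixed below. A triple $(y^1,y^2,y^3)$ is *admissible* for $h\in T$ if it satisfies all conditions that apply:

- if $h\in Z_1$, then $y^1=y^2=0$;
- if $h\in Z_2$, then $y^3=0$;
- if $h=c_{i1}$, then $(y^1/d,y^2/d)\in D$;
- if $h=c_{ij}$, then $y^3=\alpha_{ij}y^1+\alpha'_{ij}y^2$.

Suppose $x^1,x^2,x^3\in\mathbb Q^S$ make $(hx^1,hx^2,hx^3)$ admissible for every $h\in T$. Put $s_i=c_{i1}x^1/d$ and $t_i=c_{i1}x^2/d$. By (3),
$$0=\sum_{i,j}(c_{ij}x^3)\,p_{ij}=d\,(Ps+P't),$$
so $(s,t)$ solves (2).

Conversely, a solution of (2) determines such vectors. Use (C1) to define $x^1$ and $x^2$, and use (C2) to define $x^3$ from the conditions on $Z_2$ and on $c_{ij}$ for $i\ge2$. The remaining conditions on the rows $c_{1j}$ follow from (3).

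These vectors are $d$ times fixed linear functions of $(s,t)$. Choose $d$ to clear the denominators of these functions and of all $\alpha_{ij},\alpha'_{ij}$. The vectors are then integral, with entries of absolute value at most $Kn$ for an integer $K$ depending only on $k$. We also take $K\ge d(1+|\alpha_{ij}|+|\alpha'_{ij}|)$ for all $i,j$.

**The housing instance.** Let $N$ be an integer matrix whose kernel is the rational column space of $\widehat M[T,S]$, and let $\|N\|$ be its largest absolute row sum. Put
$$\beta=\|N\|\,Kn\,|J|+1,\qquad \Omega=Kn(\beta+\beta^2+\beta^3).$$
Create $2\Omega$ houses of each type in $S$ and one house of every other type of $M$. Set $|R|=\Omega|S|$.

Let $|h|$ be the number of ones of row $h$ on $S$. An inhabitant $h\in T$ approves the numbers
$$\Omega|h|+\beta y^1+\beta^2y^2+\beta^3y^3, \tag{4}$$
where $(y^1,y^2,y^3)$ ranges over its admissible integer triples with entries of absolute value at most $Kn|h|$. This set is non-empty by the choice of $K$. All other inhabitants approve every number. For $h=o$, expression (4) gives exactly $|R|$.

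**Correctness.** If a clique exists, place $\Omega+\beta x^1_j+\beta^2x^2_j+\beta^3x^3_j$ refugees in houses of each type $j\in S$, and none elsewhere. This solves (1).

Conversely, consider a solution of (1). Write the count of each $h\in T$ in the form (4), obtaining vectors $y^1,y^2,y^3\in\mathbb Z^T$. Let $e\in\{0,\dots,|J|\}^T$ be the contribution of the types outside $S$. Then
$$-Ne+\beta Ny^1+\beta^2Ny^2+\beta^3Ny^3=0.$$
All entries of $Ne$ and $Ny^\ell$ have absolute value below $\beta$. Reducing modulo $\beta$ repeatedly shows that they all vanish. Hence $y^\ell=\widehat M[T,S]x^\ell$ for rational vectors $x^\ell$, and a clique exists.

The instance has layout exactly $M$. Its number of inhabitants depends only on $k$, and it is constructed in time $f(k)\,n^{O(1)}$ for a computable $f$. ∎

## 5 Basis-Width and Row-Width

This section closes the gap between Theorems 7 and 8.

**Theorem 9.** *For every $w$ there is $w'$ such that every 0/1 matrix of row-width at most $w$ has basis-width at most $w'$.*

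We assume $w\ge1$ throughout. We first show that a wide matrix of small row-width contains incidence matrices of planar graphs as minors. We then exclude these minors when the columns are independent modulo 3, and finally when they are independent over $\mathbb Q$.

### 5.1 Incidence Minors

A *site* of a graph is a vertex or an edge. Sites and subgraphs *touch* if they share a vertex. The following lemma is used twice.

**Lemma 10.** *Let $H$ be a connected planar graph with edges $e_1,\dots,e_\ell$, and let $\phi:\mathbb N\to\mathbb N$. There is a connected planar graph $\Gamma$ such that, for any vectors $\sigma_g\in\mathbb F^{V(\Gamma)\cup E(\Gamma)}$ indexed by $g\in E(\Gamma)$, one of the following holds.*

*(a) $\Gamma$ contains a subdivision $H'$ of $H$, with an edge $g_i$ on the path representing each $e_i$, such that $\sigma_{g_1},\dots,\sigma_{g_\ell}$ are independent when restricted to the sites not touching $H'$.*

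*(b) For some $d$, there are a subspace $U$ of dimension at most $d$ and a $\phi(d)\times\phi(d)$ grid in $\Gamma$ such that, for each edge $g$ of this grid, $\sigma_g$ agrees with some $\beta_g\in U$ on all sites not touching $g$.*

*Proof.* Take a 4-connected planar graph that contains a $z\times z$ grid and, disjoint from it, an edge $ab$ whose ends have degree four. A large cylindrical grid with an apex on each boundary cycle will do. Deleting $ab$ gives a *gadget of size $z$* with terminals $a,b$.

Let $g$ be an edge of its grid, and let $u$ be a site touching none of $a,b,g$. The gadget has an $a$–$b$ path through $g$ that does not touch $u$. Indeed, deleting the vertices of $u$ from the original graph leaves it 2-connected, so $g$ and $ab$ lie on a common cycle.

Obtain $\Gamma$ by replacing each $e_i$ with $i$ parallel gadgets of size $\phi(|Z_i|+i)$. Here $Z_i$ consists of the sites that touch $V(H)$ or lie in a gadget of $e_1,\dots,e_{i-1}$. The definition is not circular, since $|Z_i|$ depends only on $H$ and on the sizes of the earlier gadgets.

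We choose the paths of $H'$ in order. Before step $i$, we have paths through edges $g_1,\dots,g_{i-1}$. We also have sites $u_1,\dots,u_{i-1}$ that touch neither these paths nor $V(H)$, such that the matrix $(\sigma_{g_j}(u_{j'}))_{j,j'<i}$ is non-singular.

Choose a gadget of $e_i$ containing none of these sites. For each edge $g$ of its grid, subtract from $\sigma_g$ a combination of $\sigma_{g_1},\dots,\sigma_{g_{i-1}}$ to obtain a vector $\tilde\sigma_g$ vanishing on $u_1,\dots,u_{i-1}$.

Suppose $\tilde\sigma_g(u)\ne0$ for some such $g$ and some site $u\notin Z_i$ not touching $g$. Put $g_i=g$ and $u_i=u$, and route the path of $e_i$ through $g$ without touching $u$. The invariant is preserved.

If there is no such pair, then (b) holds, with $U$ spanned by $\sigma_{g_1},\dots,\sigma_{g_{i-1}}$ and the unit vectors of $Z_i$. If all $\ell$ steps succeed, then (a) holds. ∎

An *$H$-minor* of a matrix $M$ is a minor of $C(M)$ equal to $\{(x,\partial x):x\in\mathbb F^{E(H)}\}$ in which the edges of $H$ are columns of $M$ and the vertices of $H$ are rows of $M$.

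**Lemma 11.** *For every $w$ and every planar graph $H$, every 0/1 matrix $M$ of row-width at most $w$ and sufficiently large branch-width has an $H$-minor.*

*Proof.* We work in $C(M)^\perp$. Its words are determined by their row coordinates, and its minors on rows have branch-width at most $w$.

Let $H_0$ be a grid whose tension code has branch-width above $w+3$. Let $H^+$ be $H$ with a pendant edge at each vertex, and let $H_1$ be the disjoint union of $H_0$ and two copies of $H^+$. Let $\phi(d)$ be the grid size given by Lemma 3 for $H_1$ and $3^d$ colors. Take $\Gamma$ from Lemma 10 for $H_0$ and $\phi$.

Obtain $\Gamma^*$ by adding $s_i$ paths of length two parallel to the $i$-th edge of $\Gamma$, where
$$s_i>3^{|V(\Gamma)|+s_{i+1}+s_{i+2}+\cdots}.$$
Apply Theorem 4, color the grid edges according to whether they are rows or columns, and apply Lemma 3. There is no large grid minor on rows, so we obtain the tension code of $\Gamma^*$ as a minor on columns.

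Take the projection to be injective. Each row is then a functional of the potentials, that is, a vector on $V(\Gamma^*)$ with coordinate sum zero. The rows span all such vectors. Zeroing an edge contracts it and preserves this description.

**Expressing edges by rows.** Process the edges of $\Gamma$ in order. When the $i$-th edge $ab$ is reached, there are at least $s_i$ distinct rows. Two distinct rows therefore agree outside the $s_i$ middle vertices of its paths. Choose a middle vertex at which they differ and contract it into $a$. Contract the other middle vertices into $b$. The difference of the two rows becomes $\pm(\pi_a-\pi_b)$, and later contractions preserve this.

We arrive at the potentials of $\Gamma$. For every edge $g=ab$, with $\delta_g=\pi_a-\pi_b$, there are a row $\sigma_g$ and a *partner* row $\sigma_g\pm\delta_g$. Apply Lemma 10, taking $\sigma_g$ to be zero on edge sites.

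**Case (a).** Contract all edges of $H'$ other than the $g_i$, and zero the rows $\sigma_{g_i}$. By independence, every potential on the resulting copy of $H_0$ extends to the vertices outside $H'$ so that these rows vanish. The partner rows thus form the tension code of $H_0$, contradicting the bound on row-width.

**Case (b).** We may take each $\beta_g$ to be supported on vertices. Color the grid edge $g$ by $\beta_g$, and take a model of $H_1$ in a single color $\beta$. For each edge $g=ab$ representing an edge of $H_1$, we have
$$\sigma_g=\beta+\mu_g\pi_a+\mu'_g\pi_b.$$
The number $c=\mu_g+\mu'_g$ is minus the coordinate sum of $\beta$, so it does not depend on $g$.

Suppose $c=0$. Then $\sigma_g$ or its partner equals $\beta\pm\delta_g$. After contracting the branch sets of $H_0$, these rows differ from the functionals of its tension code by the single vector $\beta$. Their branch-width exceeds $w$, a contradiction.

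So $c\neq0$, and $\beta$ is non-zero at some vertex $u$. Choose a copy of $H^+$ whose branch sets avoid $u$. Contract its branch sets and its pendant edges. Up to sign, the row $\sigma_g$ of the pendant edge at $v\in V(H)$ becomes
$$y_v=\pi_v+c^{-1}\beta(\pi).$$
Since $\pi_u$ is free, $y$ ranges over all of $\mathbb F^{V(H)}$. The column of an edge $ab$ of $H$ has value $y_a-y_b$. Thus $\{(\partial^{\mathsf T}y,y)\}$ is a minor of $C(M)^\perp$, and its dual is an $H$-minor of $M$. ∎

### 5.2 Independence Modulo 3

**Lemma 12.** *For every $w$ there is $w_1$ such that every 0/1 matrix $M$ with row-width at most $w$ and with columns independent modulo 3 has $\operatorname{bw}(M)\le w_1$.*

*Proof.* Let $H_0$ be a grid whose circulation code has branch-width above $w$. Choose $\phi(d)$ so that the $\phi(d)\times\phi(d)$ grid contains a twice-subdivided copy of a grid whose circulation code has branch-width above $w+3d$. Take $\Gamma$ from Lemma 10 for $H_0$ and $\phi$. Obtain $\Gamma^*$ by replacing its $i$-th edge with a bundle of $s_i$ parallel edges, where
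$$s_i>3^{|E(\Gamma)|+s_{i+1}+s_{i+2}+\cdots}.$$

If $\operatorname{bw}(M)$ is large enough, Lemma 11 gives a $\Gamma^*$-minor. Take the projection to be injective, so that each row is a functional of $x\in\mathbb F^{E(\Gamma^*)}$. The rows span all such functionals, because the columns of $M$ are independent.

Process the bundles in order. By the choice of $s_i$, two distinct rows agree outside the current bundle. Keep an edge of the bundle on which they differ and zero its other edges. We arrive at $\Gamma$, with a row $\sigma_g$ and a partner row $\sigma_g\pm x_g$ for every edge $g$. Apply Lemma 10, taking $\sigma_g$ to be zero on vertex sites.

In case (a), zero the vertex rows of $H'$ and all edges that touch $H'$ without belonging to it. Now $x$ is an arbitrary circulation on $H'$ together with arbitrary values on the edges not touching $H'$. Zero the rows $\sigma_{g_i}$ as well. By independence, every circulation on $H'$ still extends. The partner rows form the circulation code of $H_0$, a contradiction.

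In case (b), zero all edges outside the twice-subdivided grid, and zero all vertex rows. Let $g$ be the middle edge of a subdividing path. Every edge touching $g$ has value $0$ or $\pm x_g$. Therefore $\sigma_g=\beta_g+\mu_gx_g$ for some scalar $\mu_g$, and $\sigma_g$ or its partner equals $\beta_g\pm x_g$. These rows differ from the functionals of the circulation code of the grid by vectors from a space of dimension at most $d$. Their branch-width exceeds $w$, again a contradiction. ∎

### 5.3 Independence over the Rationals

Columns that are independent over $\mathbb Q$ can have many dependencies modulo 3. Handling them is the step that needs the entries to be 0 and 1.

*Proof of Theorem 9.* Let $M$ have row-width at most $w$ and columns independent over $\mathbb Q$. It suffices to bound $\operatorname{bw}(M)$. Take $w_1\ge1$ from Lemma 12.

We use integers $\ell,\tau,k,t,n$, each sufficiently large in terms of $w_1$ and the preceding ones. Constants hidden in $O(\cdot)$ depend only on $w_1$. Let $H$ be the $n\times n$ grid with every edge subdivided twice. By Lemma 11, it is enough to derive a contradiction from an $H$-minor of $M$.

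**Step 1: Six partitions.** Call the elements of the $H$-minor *marked*. Let $K$ be the set of unmarked columns that are not zeroed.

We may assume that no non-zero vector over $\mathbb F$ supported on $K$ is annihilated by the zeroed rows. Such a vector gives a word that vanishes on all marked elements, so we could zero a column in its support without changing the minor. Discard all columns outside $K\cup E(H)$.

For $F\subseteq E(H)$, the matrix $M[K\cup F]$ has a $(V(H),F)$-minor. If $F$ is a forest, its columns are independent modulo 3: a kernel vector is a circulation on $F$, so it vanishes on $F$ and then on $K$. In that case $\operatorname{bw}(M[K\cup F])\le w_1$.

For $i\in[3]$, delete the $i$-th edge of every vertical subdividing path. This leaves a *horizontal forest*, each component of which contains a whole horizontal line. Define three *vertical forests* symmetrically. They have two useful properties.

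- Any two edges lie in a common horizontal forest and in a common vertical forest.
- A component of a horizontal forest and a component of a vertical forest share at most four edges.

For each of the six forests $F$, apply Lemma 6 to $M[K\cup F]$. We obtain a partition of its rows and columns into $O(n^2/t)$ parts. Each part has $\lambda\le2w_1$ and at most $t$ marked elements.

Since $t<n$, no part contains a whole component of $F$. Observation 5, applied to the $(V(H),F)$-minor, shows that each part intersects at most $2w_1$ components. Consequently:

$(*)$ A part of a horizontal partition and a part of a vertical partition share at most $16w_1^2$ marked columns.

**Step 2: Removing a low-rank background.** We construct a 0/1 matrix $B$ with at most $r=O(n^2/t)$ distinct columns such that $M'=M-B$ has the following property.

$(**)$ If row $h$ meets column $j$ in $M'$, then $h$ lies in every part that contains $j$.

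Within each part, group the columns into *classes* according to their entries in the rows outside that part. Each part has at most $2^{2w_1}$ classes. Form a graph whose nodes are the classes of all six partitions, with two classes adjacent when they share a column. It has $\nu=O(n^2/t)$ nodes, and the classes of each column form a clique.

Put $\kappa=6\cdot2^{2w_1}+1$. There is a family of at most $\max\{1,\nu-\kappa+1\}$ induced subgraphs, each $\kappa$-connected or with at most $\kappa$ nodes, such that every clique lies in one of them (compare [19]). To see this, suppose the whole graph does not qualify. It then has a separation into two smaller graphs sharing exactly $\kappa-1$ nodes. Every clique lies in one of the two, and their inductive bounds add up to $\nu-\kappa+1$.

Consider a $\kappa$-connected member of the family and a row $h$. Delete the classes whose part contains $h$. There are fewer than $\kappa$ of them, so a connected non-empty graph remains. Each remaining class has a well-defined entry in row $h$, and adjacent classes have the same entry. Thus all remaining classes agree.

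These common entries, over all rows $h$, form a 0/1 vector. Assign each column $j$ to a member containing its clique. If that member is $\kappa$-connected, use its vector as column $j$ of $B$.

The remaining columns have at most $2^\kappa\nu$ different cliques. For each such clique, pick one column of $M$ having that clique, and use it in $B$ for all remaining columns with the same clique.

In both cases $B_{hj}=M_{hj}$ whenever some part contains $j$ but not $h$. This proves $(**)$. The entries of $M'$ lie in $\{0,\pm1\}$, and $B$ has rank at most $r$ over every field. From now on, "meets" refers to $M'$.

**Step 3: Many wide windows.** A *cluster* is a component of the support graph of $M'[K]$. By $(**)$, each cluster lies inside one part of each partition. A marked column *reaches* a cluster if it meets one of its rows. Let $\Phi$ be the graph on the marked columns in which two columns are adjacent if they reach a common cluster.

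Adjacent columns lie in the same part of every partition containing both. In particular, they share a horizontal part and a vertical part. By $(*)$, closed neighborhoods in $\Phi$ have size at most $\Delta=144w_1^2$.

The graph $H$ contains $\lfloor n/k\rfloor^2$ vertex-disjoint twice-subdivided $k\times k$ grids. Call their edge sets *windows*. Each window has fewer than $6k^2$ edges, so we can select
$$m\ge\frac{\lfloor n/k\rfloor^2}{6k^2\Delta+1}$$
windows with no edges of $\Phi$ between them. We choose $t$ large enough that $r\le m/8$.

We claim that at least $m/2$ selected windows $W$ satisfy $\operatorname{tw}(\Phi[W])>\tau$. Suppose not. In each of at least $m/2$ windows, we can then delete at most $\tau+1$ columns and split the rest into two sides with no edges of $\Phi$ between them. For large $k$, each side can be taken to contain at least a quarter of the window.

Let $F$ be the union of all these sides. Let $Y$ consist of the first sides and the clusters they reach. Then $\lambda(Y)=0$ in $M'[K\cup F]$, so $\lambda(Y)\le2r$ in $M[K\cup F]$. On the other hand, (Iso) and Observation 5, applied to the $(V(H),F)$-minor, give
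$$\lambda(Y)\ge\frac m2(\gamma k-\tau-1).$$
For large $k$ this exceeds $2r$, which proves the claim.

**Step 4: Inside a wide window.** Fix a selected window $W$ with $\operatorname{tw}(\Phi[W])>\tau$. Let $\Psi_W$ be the graph whose vertices are the columns in $W$ and the columns of the clusters they reach. Two columns are adjacent if some row meets both. For different selected windows, these column sets are disjoint and no row meets both sets.

Contract the columns of each cluster to one vertex, and keep only one such vertex for each neighborhood in $W$. This gives an induced minor $\Psi'$ of $\Psi_W$ with maximum degree at most $\Delta+2^\Delta$. Replacing each cluster vertex by its neighbors in a tree decomposition shows that
$$\operatorname{tw}(\Phi[W])+1\le\Delta(\operatorname{tw}(\Psi')+1).$$
By Theorem 2, taking $\tau$ large ensures that $\Psi_W$ has any prescribed simple planar graph as an induced minor.

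We prescribe the $\ell\times\ell$ wall with each edge $xy$ replaced by the following *link*. The link has paths $x\,a\,a'$ and $b'\,b\,y$, and three paths of length two between $a'$ and $b'$.

We may assume that the branch sets of $a$ and $b$ are single columns. For $a$, take a shortest path in its branch set from a neighbor of the branch set of $x$ to a neighbor of the branch set of $a'$. Keep its first column as $a$ and move the others into the branch set of $a'$. Treat $b$ in the same way.

Call $a,b$ the *ends* of the link. Its *inner* columns are those in the branch sets of $a'$, $b'$, and the three middle vertices. Let $T$ be the set of rows meeting an inner column. Within the model, these rows meet only inner columns and ends of this link.

For each of the three routes, choose an induced $a$–$b$ path $\Pi$ within the branch sets of that route. Call $\Pi$ *rigid* if the columns of $M'[T,\Pi]$ are independent modulo 3.

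Suppose $\Pi$ is not rigid, and take a non-zero kernel vector modulo 3. Every row meets at most two columns of $\Pi$, and every two consecutive columns share a row of $T$. Hence all entries of the vector are non-zero. Lift them to $\pm1$. The product of this lift with any row of $T$ is an integer in $[-2,2]$ that is divisible by 3, so it is zero. Thus the lift is a kernel vector over $\mathbb Q$.

If none of the three paths is rigid, their lifts are independent, since they use different middle branch sets. Some non-zero combination of them vanishes on both ends. It is supported on inner columns, so it lies in the rational kernel of the entire matrix $M'$.

That kernel has dimension at most $r$, because $M=M'+B$ has independent columns over $\mathbb Q$. Therefore at most $r$ windows contain a link with no rigid path. In at least $3m/8$ windows, we can choose a rigid path in every link.

In such a window, we connect the chosen paths at each wall vertex $x$. Take an induced path between two of the ends next to $x$, with its interior in the branch set of $x$. If there is a third end, add a shortest path from it, through that branch set, to a column with a neighbor on the first path. Call the result the *junction* at $x$. Let $S_W$ be the union of the rigid paths and the junctions.

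The columns of $M'[S_W]$ are independent modulo 3. Indeed, a kernel vector vanishes on every rigid path, including its ends. Starting from the third end of a junction, it vanishes along the added path, because a row shared by two consecutive columns there meets no other column of the junction. It then vanishes along the first path by the same propagation.

**Step 5: A wide independent set.** The union of the sets $S_W$ is independent modulo 3 in $M'$, so its nullity modulo 3 in $M$ is at most $r$. Discard at most $r$ windows to make the union independent in $M$. We retain $m'\ge m/4\ge r$ windows. Their union $S$ satisfies $\operatorname{bw}(M[S])\le w_1$ by Lemma 12.

Let $q\ge16$ be the number of vertices of the wall. Choose one *representative* column in each junction. Apply Lemma 6 to $M[S]$ with the representatives as its marked elements. We obtain at most $160m'$ parts, each with $\lambda\le2w_1$ and at most $q/16$ representatives.

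Let $Y$ be the union of a uniformly random subfamily of these parts. In each window, the number of representatives in $Y$ has mean $q/2$ and variance at most $q^2/64$. By Chebyshev's inequality, it lies between $q/4$ and $3q/4$ with probability at least $3/4$. Fix $Y$ for which this happens in at least half of the windows.

In each such window, (Iso) gives $\gamma\ell$ mutually distant wall edges whose two representatives are separated by $Y$. For each of these edges, take its rigid path, its two junctions, and all rows meeting them. These connected subgraphs of the support graph of $M'[S]$ are pairwise disjoint and non-adjacent. By Observation 5 and the subadditivity of $\lambda$,
$$\frac{\gamma\ell m'}2\le\lambda_{M'[S]}(Y)\le\lambda_{M[S]}(Y)+2r\le(320w_1+2)\,m'.$$
This is impossible for large $\ell$. ∎

**Remark.** The field $\mathrm{GF}(2)$ would not suffice. Take the 0/1 incidence rows of the $n\times n$ grid, $n\ge3$, and add a copy of each row complemented on the vertical edges. In a rational kernel vector, twice the vertical sum at each vertex equals the total vertical sum. Summing over vertices forces this total to vanish. The vector then vanishes along every vertical line and every horizontal line. So basis-width is unbounded. Modulo 2, however, the new rows differ from the old ones by one fixed vector, and the binary analogue of row-width is bounded.

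## 6 The Dichotomy

*Proof of Theorem 1.* If $\mathcal L$ has bounded basis-width, Theorem 7 gives a fixed-parameter algorithm. Otherwise $\mathcal L$ has unbounded row-width by Theorem 9, and Theorem 8 gives W[1]-hardness. ∎

**Corollary 13.** *Parameterized by $|I|$, ARH is fixed-parameter tractable on layouts of bounded clique-width, and when every empty house neighbors at most two inhabitants. It is W[1]-hard when every empty house neighbors at most three inhabitants. It is also W[1]-hard when the empty houses can be ordered so that each inhabitant neighbors a consecutive set of them.*

*Proof.* Basis-width is at most rank-width, and the case of two neighbors is the example in Section 2.4.

For three neighbors, take the incidence matrices of grids and add a private row for each column. The columns are independent, and the support graphs contain induced subdivided grids.

For the last statement, take the layouts with one row for every interval of columns. The singleton intervals make the columns independent. Up to twins, the support graphs contain all bipartite permutation graphs as induced subgraphs, and these have unbounded clique-width [1]. ∎

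## 7 Conclusions

With unrestricted approval sets and numbers of houses, and assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, bounded basis-width characterizes the recursively enumerable classes of layouts on which ARH is fixed-parameter tractable in the number of inhabitants.

Three questions remain. First, the hardness proof uses approval sets with unboundedly many intervals. By [16], some such freedom is necessary unless $\mathrm{FPT}=\mathrm{W}[1]$, and a joint classification of layouts and preferences would be of interest. Second, the function in Theorem 9 is very large, so we obtain no useful estimate of the best exponent for an individual layout. Third, our theorem does not classify polynomial-time solvability, since the tractable side already includes the NP-hard General Factor problem.
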